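\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Divergence and logarithmic convergence of discretized parabolic control problems on evolving surfaces with nonnegative initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known error bound for the variational discretization of a parabolic control problem on an evolving surface with the state constraint $y\ge0$ assumes $y_0>0$. We show that this cannot be weakened to $y_0\ge0$. Let the surface be stationary, or let its initial rate of strain be anisotropic at some point. For every geometrically refined sequence of quasi-uniform meshes with time steps $\tau\le h^\theta$ we construct smooth data, with one control and a single zero of $y_0$, for which the discrete controls do not converge to the optimal control. For $y_0=0$ the motion matters. Anisotropic strain permits divergence with two controls, whereas on a stationary surface the scheme converges at the rate $|\log h|^{-1/2}$ if it preserves positivity. This rate is sharp: no method using $n$ fixed linear measurements of each actuator attains a better order than $(\log n)^{-1/2}$ for all smooth actuators.
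\end{abstract}

\section{Introduction}
A concentration on a moving membrane or interface has to stay nonnegative when it is steered by sources and sinks. It need not be positive at the start, since the substance may be absent from some or all of the surface. We ask whether such problems can still be discretized in the usual way.

Hinze and Kr\"oner \cite{HK} treat the linear-quadratic problem with $m$ time-dependent controls and the constraint $y\ge0$. They use variational discretization, linear elements and the implicit Euler scheme, and prove
\begin{equation}\label{HKbound}
\|u-u_h\|_{L^2}^2\le C|\log h|^{1/2}(h+\sqrt\tau)\qquad\text{if }\min y_0>0 .
\end{equation}
The Euclidean version is due to Deckelnick and Hinze \cite{DH}. For $y_0\ge0$ the continuous problem remains uniquely solvable, and the uniform error bound for the state equation remains true. One might therefore expect convergence at a reduced rate. We prove the following for quasi-uniform meshes and $\tau\le h^\theta$, where $\theta>0$ is arbitrary. We call a motion \emph{shearing} if its rate of strain at $t=0$ is anisotropic at some point; stretching in one coordinate direction is an example.

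\emph{One zero destroys convergence.} For every stationary or shearing surface and every geometrically refined mesh sequence there are smooth data with $m=1$, and with $y_0>0$ except at one point, such that all discretely admissible controls keep a fixed distance from $u$. Here $u$ is smooth and even minimizes the cost without the constraint.

\emph{For $y_0=0$ the motion matters.} For every shearing motion the same failure occurs with $m=2$. On a stationary surface we have $\|u-u_h\|^2_{L^2}\le C/|\log h|$ for all $m$, provided the scheme preserves positivity.

\emph{The logarithmic rate is sharp.} It cannot be improved for smooth actuators, either by this scheme or by any method that sees the actuators through polynomially many (in $1/h$) fixed linear measurements.

The data in the counterexamples depend on the given mesh sequence or method, and they are not analytic. Motions that are neither stationary nor shearing are not treated.

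Later estimates for parabolic problems, among them \cite{GH} and the nearly $O(h+\sqrt\tau)$ bound of Christof and Vexler \cite{CV} for distributed controls, also rest on a strictly feasible state. The sharpness of algebraic orders for problems with finitely many control parameters is discussed in \cite{MNT,V}. The Galerkin method is known to violate positivity for small time steps \cite{TW}. Our examples have a different cause, and they persist when positivity is preserved. The discrete constraint switches the control off during a short initial period, and a control that starts late can never catch up. The latter is a gap of Lavrentiev type. Such gaps are known to defeat finite elements in the calculus of variations \cite{BK}, and related difficulties in approximating constrained trajectories of ordinary differential inclusions are exhibited in \cite{BBV}. We know of no earlier example of this gap, or of a sharp logarithmic rate, for the present class of problems.

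Section \ref{s2} introduces the state equation and the data of the examples, and Section \ref{s3} establishes the gap. Sections \ref{s4} and \ref{s5} provide the finite element tools. Section \ref{s6} shows that discrete controls start late. The main theorems are stated and proved in Section \ref{s7}.

\section{State equation}\label{s2}
Let $S=\Gamma_0\subset\R^3$ be a smooth, closed, connected surface, moved by a smooth family of embeddings $\Psi(\cdot,t)$, $0\le t\le T$, with $\Psi(\cdot,0)=\mathrm{id}$. Let $g(t)$ be the pulled back metric, $\Delta_t$ its Laplace--Beltrami operator, $\Delta=\Delta_0$, and $b=\partial_t\log\sqrt{\det g}$. As in \cite{HK} we work on $S$, where the state equation reads
\begin{equation}\label{state}
Ay:=y_t-\Delta_ty+by=Bv:=\sum_{k=1}^mv_k(t)f_k,\qquad y(\cdot,0)=y_0 .
\end{equation}
Here $v\in U=L^2(0,T;\R^m)$, the actuators $f_k$ belong to $H^1(S)\cap L^\infty(S)$, and $0\le y_0\in H^2(S)$. The solution $y=G(Bv)$ is bounded in $C^0([0,T];H^2)\cap H^1(0,T;H^1)$ by $C(1+\|v\|_U)$.

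The motion is \emph{stationary} if $g(t)=g(0)$ for all $t$. It is \emph{shearing} if $\partial_tg(o,0)$ is not a multiple of $g(o,0)$ at some $o\in S$. In the stationary case $o$ denotes an arbitrary point. Positive constants $c,C$ may depend on the data and on a bound $R$ for the controls, but not on discretization parameters or running indices.

The evolution operator $P(t,s)$ of $A$ has a positive kernel $\mathcal K(x,t;x',s)$ with
\begin{equation}\label{gauss}
\mathcal K+\sqrt{t-s}\,|\nabla_{x'}\mathcal K|\le\frac C{t-s}\,e^{-c|x-x'|^2/(t-s)},\qquad 0\le s<t\le T.
\end{equation}
See \cite[Chapters 24 and 26]{Chow} for $\mathcal K$; the gradient bound follows from interior estimates for the adjoint equation. In the stationary case we write $P(t)=e^{t\Delta}$, and by \cite{LY} also
\begin{equation}\label{lower}
\mathcal K(x,t;x',0)\ge ct^{-1}e^{-C|x-x'|^2/t},\qquad 0<t\le T .
\end{equation}

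Fix a chart with $o=0$, $g^{kl}(0,0)=\delta^{kl}$ and $\partial_tg^{kl}(0,0)=\operatorname{diag}(\mu_1,\mu_2)$, where $\mu_1>\mu_2$ in the shearing case. For $i\ge i_0$, with $i_0$ large, let $D_i$ and $D_i'$ be the discs with centre $(1/i,0)$ and radii $i^{-2}/4$ and $i^{-2}/8$. The $D_i$ are disjoint, and (\ref{gauss}) gives
\begin{equation}\label{loc}
|P(t,s)F|\le C\sup_{D_i}|F|+C\|F\|_\infty\, e^{-ci^{-4}/(t-s)}\quad\text{in }D_i' .
\end{equation}
For $t\le i^{-6}$ the exponential is at most $e^{-ci^2}$.

Let $\chi\in C^\infty(S)$ equal $e^{-1/|x|}$ near $o$ and be positive elsewhere. On $\overline{D_i}$ we have $ce^{-i}\le\chi\le Ce^{-i}$ and $|\nabla\chi|+|\nabla^2\chi|\le Ci^4e^{-i}$. Let $\zeta$ be smooth, radial and supported in the unit disc, with $0\le\zeta\le1$ and $\zeta=1$ for $|x|\le\frac12$. Put
\begin{equation}\label{w}
w=\chi^2+\sum_{i\ge i_0}e^{-i}w_i,\qquad w_i=\zeta\Big(\frac{\cdot-x_i}{r_i}\Big),\qquad r_i=c_1e^{-\sqrt i},
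\end{equation}
where $|x_i-(1/i,0)|\le Cr_i$. The constant $c_1$ and the centres $x_i$ are arbitrary until Section \ref{s6}. Since $\sum e^{-i}r_i^{-l}<\infty$ for every $l$, the function $w$ is smooth. It is positive except at $o$. Our three examples, each with a distinguished control $u$, are
\[
\begin{array}{llllll}
\text{(A)}&\text{stationary},&m=1,&y_0=w,&f_1=-\Delta w,&u_1=1-t/T;\\
\text{(B)}&\text{shearing},&m=1,&y_0=w,&f_1=\Lambda\chi-\Delta w,&u_1=1-t/T;\\
\text{(C)}&\text{shearing},&m=2,&y_0=0,&f_1=\Lambda\chi-\Delta w,&u_1=t(T-t)^2,\\
&&&&f_2=w,&u_2=u_1'.
\end{array}
\]

\begin{lemma}\label{feasible}
If the constant $\Lambda$ is large enough, then in all three examples $y=G(Bu)$ is positive for $0<t\le T$.
\end{lemma}
\begin{proof}
In (A) we have $y=u_1w+T^{-1}\int_0^tP(s)w\,ds$. In (B) and (C) the function $\tilde y=y-u_1w$ vanishes at $t=0$ and satisfies
\[
A\tilde y\ge u_1\Big((\Lambda-C)\chi+\sum_ie^{-i}F_i(t)\Big),\qquad F_i(t)=(\Delta_t-\Delta)w_i .
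\]
Near $o$ we have $\Delta_t\chi\ge(c|x|^{-4}-C|x|^{-3})\chi$. Hence $A\chi\le C\chi$ on $S$, and
\begin{equation}\label{sub}
P(t,s)\chi\ge c\chi .
\end{equation}
The coefficients of $\Delta_s-\Delta$ are $O(s)$ in $C^1$, so $|P(t,s)F_i(s)|\le Csr_i^{-2}$. One integration by parts, (\ref{gauss}) and $\|\nabla w_i\|_{L^1}\le Cr_i$ also give
\[
|P(t,s)F_i(s)|(x)\le Csr_i(t-s)^{-3/2}e^{-c\operatorname{dist}(x,\operatorname{supp}w_i)^2/(t-s)} .
\]
Together these bounds imply $\int_0^t\|P(t,s)F_i(s)\|_\infty ds\le Ct$. The second bound and (\ref{sub}) yield
\[
e^{-i}|P(t,s)F_i(s)|\le Cr_ii^6P(t,s)\chi
\]
on $\partial D_i$, and by the comparison principle on all of $S\setminus D_i$. Now $\sum r_ii^6<\infty$, and a point lies in at most one $D_i$, where $e^{-i}\le C\chi$. Therefore
\[
\tilde y(t)\ge(\Lambda-C)\int_0^tu_1(s)P(t,s)\chi\,ds-Ct\Big(\max_{[0,t]}u_1\Big)\chi .
\]
Since $t\max_{[0,t]}u_1\le C\int_0^tu_1$, the claim follows from (\ref{sub}).
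\end{proof}

We fix such a $\Lambda$. In the metric $g(0)$ the source $-\Delta w_i$ has the potential $w_i\ge0$. The next lemma shows that shear gives this potential a tail of both signs, whose size does not depend on $r_i$.

\begin{lemma}\label{shear}
Let the motion be shearing, and put $z_i^+=x_i+(2r_i,0)$, $z_i^-=x_i+(0,2r_i)$. There is $s_0>0$, and for large $i$ there are functions $\vartheta_i^\pm$ on $[0,s_0]$ with $\pm\vartheta_i^\pm(s)\ge cs$ and $|(\vartheta_i^\pm)'|\le C$, such that for $0\le s<t\le s_0$
\[
\Big|\int_s^t\big(P(t',s)(-\Delta w_i)\big)(z_i^\pm)\,dt'-\vartheta_i^\pm(s)\Big|\le Cr_i|\log r_i|+\frac{Cr_i^2}{r_i^2+t-s}.
\]
\end{lemma}
\begin{proof}
Write $r=r_i$ and $\sigma(t)=r^2+t-s$. On $\R^2$ let $L_s=g^{kl}(x_i,s)\partial_k\partial_l$ and $H(t)=e^{(t-s)L_s}(-L_0w_i)$. Putting the derivatives on $w_i$ if $t-s\le r^2$, and on the Gaussian otherwise, we find
\[
|\nabla^lH|\le Cr^2\sigma^{-2-l/2}e^{-c|x-x_i|^2/\sigma},\qquad l=0,1,2.
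\]
Let $\psi$ be a fixed cutoff in the chart, equal to one near $o$. Since $|g^{kl}(x,t)-g^{kl}(x_i,s)|\le C(|x-x_i|+t-s)$, we have
\[
|A(\psi H)|\le Cr^2\sigma^{-5/2}e^{-c|x-x_i|^2/\sigma},\qquad |(\Delta-L_0)w_i|\le Cr^{-1}e^{-|x-x_i|^2/r^2}.
\]
By (\ref{gauss}), $P(t,t')$ maps a function bounded by $e^{-c|x-x_i|^2/\sigma(t')}$ to one bounded by $C\sigma(t')/\sigma(t)$. Duhamel's formula thus gives
\[
\|P(t,s)(-\Delta w_i)-\psi H(t)\|_\infty\le Cr/\sigma(t).
\]
Also $\int_t^\infty|H|\,dt'\le Cr^2/\sigma(t)$. This proves the estimate with $\vartheta_i^\pm(s)=\int_s^\infty H(z_i^\pm,t')dt'$.

Let $\mathcal E_s$ be the logarithmic fundamental solution of $-L_s$, and $\xi=(z_i^\pm-x_i)/r$. By scaling, and because $L_0\zeta$ has mean zero and $\zeta(\xi)=0$,
\[
\vartheta_i^\pm(s)=-(\mathcal E_s*L_0\zeta)(\xi)=\big(\mathcal E_s*(L_s-L_0)\zeta\big)(\xi).
\]
This is a smooth function of $(x_i,s)$ which vanishes for $s=0$. As $\zeta$ is radial, its $s$-derivative at $(x_i,s)=(0,0)$ equals
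\[
\frac{\mu_1-\mu_2}{2\pi}\,\frac{\xi_1^2-\xi_2^2}{|\xi|^4}\int\zeta .
\]
This number is positive for $\xi=(2,0)$ and negative for $\xi=(0,2)$, and continuity finishes the proof.
\end{proof}

\section{Optimization problem}\label{s3}
With $\beta=(\det g(t)/\det g(0))^{1/4}$, $\alpha>0$ and $y_g\in H^1(0,T;L^2(S))$ the problem of \cite{HK} is
\begin{equation}\label{P}
\begin{cases}\displaystyle
\min_{v\in U}J(v)=\frac12\int_0^T\|\beta(y-y_g)\|_{L^2(S)}^2dt+\frac\alpha2\|v\|_U^2\\[1ex]
\text{s.t. }y=G(Bv)\ge0 .
\end{cases}
\end{equation}
The admissible set is closed and convex and contains $0$, so there is a unique solution.

In (A)--(C) we choose $y_g$ as follows. The actuators are linearly independent, since $f_1$ changes sign in $D_i$ for large $i$. Take smooth $\psi_k$ with $\int_S\psi_kf_l=\delta_{kl}$ and set
\[
p=-\alpha\sum_ku_k\psi_k,\qquad y_g=G(Bu)-\beta^{-2}A^*p ,
\]
where $A^*$ is the formal adjoint. Then $y_g$ is smooth and $p(T)=0$, so
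\[
J'(u)v=\int_0^T\!\!\int_Sp\,Bv+\alpha(u,v)_U=0 .
\]
Thus $u$ minimizes $J$ on all of $U$, and by Lemma \ref{feasible} it solves (\ref{P}).

For a control $v$ we write
\[
V(t)=\int_0^tv_1,\qquad M(t)=\max_{[0,t]}|V| .
\]
The following proposition says that nearly admissible controls which start late stay away from $u$.

\begin{proposition}\label{gap}
In each of the examples {\rm(A)--(C)}, and for each $R>0$, there are $\eps_0>0$ and $\psi\in U$ with the following property. If $0<\eps\le\eps_0$, $\|v\|_U\le R$ and
\begin{equation}\label{late}
G(Bv)\ge-\eps,\qquad M(s_\eps)\le\eps,\quad\text{where } s_\eps:=|\log\eps|^{-20},
\end{equation}
then $(u-v,\psi)_U\ge1$.
\end{proposition}
\begin{proof}
Let $y=G(Bv)$ and $I=\lfloor\frac12|\log\eps|\rfloor$. We only use large indices $i\le I$, for which $\eps\le e^{-2i}$.

\emph{Example (A).} Extend $v$ by zero. Then $y\ge-\eps$ for all $t>0$. With the Laplace transform $\mathcal L$ and $Q_\lambda=(\lambda-\Delta)^{-1}$ we have
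\begin{equation}\label{lap}
\mathcal Ly(\lambda)=\big(1-\lambda\mathcal Lv(\lambda)\big)Q_\lambda w+\mathcal Lv(\lambda)\,w ,
\end{equation}
and $\mathcal Ly(\lambda)\ge\mathcal Ly(\mu)-\eps$ for $\mu\ge\lambda\ge1$. Put $z=x_i+(2r_i,0)$, $\lambda_i=i^8$ and $k_i(\lambda)=e^ir_i^{-2}Q_\lambda w(z)$. By (\ref{lower}),
\[
k_i(\lambda_i)\ge c\int_{r_i^2}^{1/\lambda_i}\frac{dt}t\ge c\sqrt i .
\]
Splitting the time integral at $t=i^{-6}$ and using (\ref{loc}) gives $Q_{\lambda_i}(w-e^{-i}w_i)(z)\le Ce^{-2i}$. Moreover $P(t)w_i\le Cr_i^2(1+1/t)$. Hence
\[
0\le k_i(\lambda_i)-k_i(\mu)\le C\log(\mu/\lambda_i)+Ce^{-i/2},\qquad\mu\ge\lambda_i .
\]
Since $w(z)\le Ce^{-2i}$, evaluating (\ref{lap}) at $z$ yields
\[
\big(1-\lambda_i\mathcal Lv(\lambda_i)\big)k_i(\lambda_i)\ge\big(1-\mu\mathcal Lv(\mu)\big)k_i(\mu)-Ce^{-i/2}.
\]
Divide by $k_i(\lambda_i)$. For $d(\lambda)=\max\{0,\lambda\mathcal Lv(\lambda)\}$ we obtain
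\[
d(\lambda_i)\le d(\mu)+Ci^{-1/2}\log(\mu/\lambda_i)+Ce^{-i/2}.
\]
For $i<I$ we take $\mu=\lambda_{i+1}$, and the increment is $O(i^{-3/2})$. For $i=I$ we take $\mu=s_\eps^{-2}$. Then the increment is $O(I^{-1/2}\log I)$, and by (\ref{late})
\[
d(\mu)\le\mu^2|\mathcal LV(\mu)|\le\mu\eps+C\mu e^{-\mu s_\eps}\to0\qquad(\eps\to0).
\]
Summation gives $\lambda_i\mathcal Lv(\lambda_i)\le Ci^{-1/2}+o(1)$, uniformly in $v$. On the other hand $\lambda\mathcal Lu(\lambda)\to1$ as $\lambda\to\infty$. So $\psi=2\lambda_ie^{-\lambda_it}$ works for a fixed large $i$.

\emph{Examples (B) and (C).} Let $t\le i^{-6}$ and $z=z_i^\pm$. We claim that
\begin{equation}\label{expand}
e^i\int_0^ty(z,s)\,ds=\int_0^t\vartheta_i^\pm v_1\,ds+\int_0^tq(s)\,ds+O(r_i^{1/2}),\qquad|q(s)|\le CM(s).
\end{equation}
The source $-e^{-i}v_1\Delta w_i$ produces the first integral, because the error in Lemma \ref{shear} has $L^2(ds)$-norm $O(r_i|\log r_i|)$. The source $\Lambda v_1\chi$ produces the second one. Indeed, integration by parts in time gives
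\[
q(t)=\Lambda e^i\Big(V(t)\chi(z)+\int_0^tV(s)\big(P(t,s)(\Delta_s-b)\chi\big)(z)\,ds\Big),
\]
and $|q(t)|\le C(1+ti^4)M(t)$ by (\ref{loc}). The term $e^{-i}w_i$ in $y_0$ or $f_2$ contributes $O(r_i^2|\log r_i|)$, since $P(t,s)w_i\le Cr_i^2/(r_i^2+t-s)$. The remaining parts of $y_0,f_1,f_2$ are bounded on $S$ and are $O(i^4e^{-2i})$ on $D_i$, so they contribute $O(i^4e^{-i})$ by (\ref{loc}). This proves (\ref{expand}).

Let $0<\gamma\le1$ and $t<t'\le(1+\gamma)t\le i^{-6}$. Subtract (\ref{expand}) at $t$ from (\ref{expand}) at $t'$, use $y\ge-\eps$, and integrate by parts. This gives
\[
\vartheta_i^\pm(t')\big(V(t')-V(t)\big)\ge-C\gamma tM(t')-Cr_i^{1/2}.
\]
Both signs are available, so $|V(t')-V(t)|\le C\gamma M(t')+Ct^{-1}r_i^{1/2}$. For a fixed small $\gamma$ we conclude that
\begin{equation}\label{doubling}
M\big((1+\gamma)t\big)\le2M(t)+Ct^{-1}r_i^{1/2}.
\end{equation}
Let $t_*>0$ be small and fixed. For $s_\eps\le t\le t_*$ choose $i=\min\{I,\lfloor(2t)^{-1/6}\rfloor\}$, so that $i\ge ct^{-1/20}$. Fix $\nu\ge3$ with $(1+\gamma)^\nu\ge3$. The last term in (\ref{doubling}) is then at most $Ct^\nu$, and $M(s_\eps)\le s_\eps^\nu$ for small $\eps$. Induction over the times $(1+\gamma)^ls_\eps$ yields
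\[
M(t)\le Ct^\nu\qquad(s_\eps\le t\le t_*),
\]
with $C$ independent of $\eps$. But $\int_0^tu_1\ge ct^2$. So for a fixed small $t$ we can take for $\psi$ a multiple of the indicator function of $(0,t)$ in the first component.
\end{proof}

In particular, the admissible controls which vanish near $t=0$ do not approximate $u$, and the infimum of $J$ over them exceeds $J(u)$.

\section{Finite elements on surfaces}\label{s4}
As in \cite{HK}, let $S_h$ be a quasi-uniform polyhedral surface with nodes on $S$ which is a graph over $S$, and let $X_h$ be the space of continuous piecewise linear functions on it. We identify functions on $S$ with their lifts to $S_h$. We write $(\cdot,\cdot)_h$ and $\|\cdot\|_h$ for the inner product and norm of $L^2(S_h)$, and $\|\cdot\|_1$ for the norm of $H^1(S_h)$. The $L^2$ products of functions, or of gradients, on $S$ and $S_h$ differ by $O(h^2)$ times the product of the norms \cite{Dz}.

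Let $R_h$ be the projection onto $X_h$ with respect to $a_h(F,\phi)=(\nabla F,\nabla\phi)_h+(F,\phi)_h$. With $\rho(h)=|\log h|^{1/2}$ we have the standard bounds
\begin{equation}\label{fe}
\|F-R_hF\|_h+h\|R_hF\|_1\le Ch\|F\|_1,\qquad\|\phi\|_\infty\le C\rho(h)\|\phi\|_1\quad(\phi\in X_h).
\end{equation}
The projection $R_h$ does not preserve positivity, cf.\ \cite{NW}. We need a quantitative form of this on an arbitrary mesh.

\begin{lemma}\label{ritz}
There is $c_1>0$ such that the following holds for small $h$. For each node $z$ near $o$ and each sign there is a point $\bar x$ with $|\bar x-z|\le Ch$ such that $\bar w=\zeta((\cdot-\bar x)/r)$ satisfies
\[
\pm R_h\bar w(z)\ge c\qquad\text{for }c_1h/2\le r\le c_1h .
\]
\end{lemma}
\begin{proof}
Define $\mathcal G\in X_h$ by $a_h(\mathcal G,\phi)=\phi(z)$ for $\phi\in X_h$, so that $\|\mathcal G\|_1\le C\rho(h)$. For an edge $e$ let $j_e$ be the sum of the two outer conormal derivatives of $\mathcal G$ on $e$. If $\phi$ is Lipschitz, bounded by one and supported in a set of diameter $O(h)$, then
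\begin{equation}\label{jumps}
a_h(\mathcal G,\phi)=\sum_ej_e\int_e\phi+O(h\rho(h)).
\end{equation}
The basis function of a node $z'$ gives
\[
\frac12\sum_{e\ni z'}|e|j_e=\delta_{zz'}+O(h\rho(h)).
\]
The number of edges at a node is bounded. Hence some edge $e_+$ at $z$ has $|e_+|j_{e_+}\ge c$. The equation at the other endpoint of $e_+$ then yields an edge $e_-$ with $|e_-|j_{e_-}\le-c$. Let $\bar x$ be the lifted midpoint of $e_\pm$. For small $c_1$ the function $\bar w$ vanishes on all other edges, and $\int_{e_\pm}\bar w\ge ch$. Since $R_h\bar w(z)=a_h(\mathcal G,\bar w)$, the claim follows from (\ref{jumps}).
\end{proof}

\section{Discretization of the state equation}\label{s5}
Let $0=t_0<\dots<t_N=T$ be any grid, with $\tau_n=t_n-t_{n-1}$ and $\partial Y^n=(Y^n-Y^{n-1})/\tau_n$. We assume from now on that
\begin{equation}\label{coupling}
\tau:=\max_n\tau_n\le h^\theta\quad\text{for a fixed }\theta\in(0,1],\qquad\text{and put }\eps=h^{\theta/5}.
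\end{equation}
The scheme of \cite{HK} starts from the $L^2(S_h)$ projection $Y^0$ of $y_0$ and determines $Y^n\in X_h$ by
\begin{equation}\label{scheme}
(\partial Y^n,\phi)_h+\ell^n(Y^n,\phi)=\frac1{\tau_n}\int_{t_{n-1}}^{t_n}(Bv,\phi)_h\,dt\qquad\forall\phi\in X_h .
\end{equation}
Here $\ell^n$ is the weak form of $-\Delta_{t_n}+b(t_n)$ with respect to the area of $S$, evaluated on each triangle $K$ by a fixed quadrature rule. The coefficients are smooth, and the leading ones equal $g^{kl}(0)$ at $t=0$. So for $Y,\phi\in X_h$
\begin{equation}\label{forms}
\begin{aligned}
|\ell^n(Y,\phi)-(\nabla Y,\nabla\phi)_h|&\le C\sum_K\|Y\|_{H^1(K)}\big((t_n+h)\|\nabla\phi\|_{L^2(K)}+\|\phi\|_{L^2(K)}\big),\\
|(\ell^n-\ell^{n-1})(Y,\phi)|&\le C\tau_n\sum_K\|Y\|_{H^1(K)}\|\phi\|_{H^1(K)} .
\end{aligned}
\end{equation}
In the stationary case $\ell^n$ is symmetric and positive semidefinite, and $t_n$ can be dropped in (\ref{forms}).

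By \cite[Theorem 4.1]{K}, see also \cite[Theorem 5.1]{HK}, the state $y=G(Bv)$ satisfies
\[
\max_{1\le n\le N}\|y(t_n)-Y^n\|_\infty\le C\rho(h)(h+\sqrt\tau)(\|y_0\|_{H^2}+\|v\|_U),
\]
without any sign condition on $y_0$. The regularity of $y$ and Agmon's inequality give $\|y(t)-y(t')\|_\infty\le C|t-t'|^{1/4}$. Hence, for $\|v\|_U\le R$ and small $h$,
\begin{equation}\label{unif}
\|y(t)-Y^n\|_\infty\le\eps\qquad(t_{n-1}\le t\le t_n).
\end{equation}

We say that the scheme \emph{preserves positivity} if $y_0\ge0$ and a source which is nonnegative on $(0,t_n)$ imply $Y^n\ge0$, $n\ge1$. For small $h$ this holds if the triangles are uniformly acute, $\tau_n\ge Ch^2$, and either the motion is stationary or $T$ is small. Indeed, by (\ref{forms}) the matrix of each step is then an M-matrix, as in Fujii's classical argument \cite{Fu}.

We also need a localized stability estimate, obtained by the usual technique of exponential weights, cf.\ \cite{Da}. For a node $z$ and $\kappa\ge1$ let $\omega=e^{-\kappa|\cdot-z|}$, with the distance of $\R^3$, and put
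\[
\|\phi\|_\omega=\|\omega\phi\|_h,\qquad\|\phi\|_{1,\omega}=\|\omega\phi\|_h+\|\omega\nabla\phi\|_h .
\]
The norms with weight $1/\omega$ are defined in the same way. For a fixed index $L$ let $\tn{d}^2=\sum_{n=1}^L\tau_nd_n^2$ for numbers and $\tn{E}^2=\sum_{n=1}^L\tau_n\|E^n\|_{1,\omega}^2$ for functions.

\begin{lemma}\label{energy}
Let $\kappa h$ and $\kappa^2t_L$ be sufficiently small. If $E^n\in X_h$, $E^0=0$ and
\[
|(\partial E^n,\phi)_h+\ell^n(E^n,\phi)|\le a_n\|\phi\|_{1/\omega}+d_n\|\phi\|_{1,1/\omega}\qquad\forall\phi\in X_h,\ 1\le n\le L,
\]
then $\tn{E}\le C\sum_{n=1}^L\tau_na_n+C\tn{d}$.
\end{lemma}
\begin{proof}
For $\phi\in X_h$ let $\phi^*$ be the nodal interpolant of $\omega^2\phi$. On each triangle $\omega^2$ is a constant times $1+O(\kappa h)$. With the inverse inequality this gives
\begin{equation}\label{super}
\|\phi^*-\omega^2\phi\|_{1/\omega}+h\|\nabla\phi^*-\omega^2\nabla\phi\|_{1/\omega}\le C\kappa h\|\phi\|_\omega .
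\end{equation}
Testing with $(\partial E^n)^*$ yields
\[
h\|\partial E^n\|_\omega\le C(\|E^n\|_{1,\omega}+ha_n+d_n).
\]
Next test with $(E^n)^*$. Replacing it by $\omega^2E^n$ in the first term costs $C\kappa h\|\partial E^n\|_\omega\|E^n\|_\omega$, which is controlled by the preceding bound. From (\ref{forms}), (\ref{super}) and Young's inequality we get
\[
\partial\|E^n\|_\omega^2+c\|E^n\|_{1,\omega}^2\le C\big(\kappa^2\|E^n\|_\omega^2+a_n\|E^n\|_\omega+d_n^2\big).
\]
Multiply by $\tau_n$, sum, and absorb the terms containing $\max_{n\le L}\|E^n\|_\omega$.
\end{proof}

\section{Discretization of the optimal control problem}\label{s6}
We call $v$ \emph{discretely admissible} if the solution of (\ref{scheme}) satisfies $Y^n\ge0$ for $1\le n\le N$. The discrete problem is to minimize
\begin{equation}\label{Ph}
J_h(v)=\frac12\sum_{n=1}^N\tau_n\|\beta(t_n)(Y^n-y_g(t_n))\|_h^2+\frac\alpha2\|v\|_U^2
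\end{equation}
over these controls. If $y_0=0$, or if the scheme preserves positivity, then $0$ is discretely admissible. In that case there is a unique solution $u_h$, and it is bounded independently of $h$.

Consider now a sequence of meshes and time grids with (\ref{coupling}) and
\begin{equation}\label{geom}
\limsup_{j\to\infty}h_{j+1}/h_j<1 .
\end{equation}
We fix the free parameters in (\ref{w}). Let $c_1$ be the constant of Lemma \ref{ritz} and $i(j)=\lceil\log^2h_j\rceil$. For large $j$ the pairs $\{i(j),i(j)+1\}$ are disjoint, and their members satisfy $h_j/2\le e^{-\sqrt i}\le h_j$. For such an $i$ let $z_i$ be a node of mesh $j$ nearest to $(1/i,0)$. By Lemma \ref{ritz} we can choose $x_i$ so that
\begin{equation}\label{signs}
R_{h_j}w_i(z_i)\ge c\quad\text{for }i=i(j),\qquad R_{h_j}w_i(z_i)\le-c\quad\text{for }i=i(j)+1 .
\end{equation}
For all other $i$ let $x_i=(1/i,0)$.

\begin{lemma}\label{start}
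In {\rm(A)--(C)}, let $R>0$ and let $j$ be large. Then every control with $\|v\|_U\le R$ which is discretely admissible on level $j$ satisfies (\ref{late}) with $\eps=h_j^{\theta/5}$.
\end{lemma}
\begin{proof}
The first inequality follows from (\ref{unif}). For the second, let $h=h_j$, $i\in\{i(j),i(j)+1\}$, $z=z_i$ and $\kappa=i^4$. Let $L$ be minimal with $t_L\ge s_\eps$. Then $h\le t_L\le Ci^{-10}$, so Lemma \ref{energy} applies. Outside $D_i$ we have $\omega\le e^{-ci^2}$, and therefore
\begin{equation}\label{data}
\|e^iw\|_\omega\le Ch,\qquad\|e^if_1+\Delta w_i\|_\omega\le C .
\end{equation}
Put $W=R_hw_i$. By (\ref{fe}), $\|W\|_h\le Ch$ and $\|W\|_1\le C$. Since $\|\Delta w_i\|_{L^2}\le C/h$, integration by parts on $S$ gives
\[
(-\Delta w_i,\phi)_h=(\nabla W,\nabla\phi)_h+O(h)\|\phi\|_1\qquad(\phi\in X_h).
\]
With (\ref{forms}), (\ref{data}) and $\omega\le1$ we obtain, for $n\le L$,
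\begin{equation}\label{cons}
|e^i(f_1,\phi)_h-\ell^n(W,\phi)|\le C\|\phi\|_{1/\omega}+Ct_L\|\phi\|_{1,1/\omega}.
\end{equation}
In particular $|e^i(f_1,\phi)_h|\le C\|\phi\|_{1,1/\omega}$. Apply Lemma \ref{energy} to $e^iY$, with $Y^0$ replaced by zero and $y_0/\tau_1$ added to the first source. This shows $\tn{e^iY}\le C$.

Now let $Z^n=e^i\sum_{k=1}^n\tau_kY^k\ge0$ and $V_n=V(t_n)$. Summing (\ref{scheme}) by parts in time gives
\[
(\partial Z^n,\phi)_h+\ell^n(Z^n,\phi)=e^i(V_nf_1+\sigma_nw,\phi)_h+\sum_{k=2}^n(\ell^k-\ell^{k-1})(Z^{k-1},\phi),
\]
where $\sigma_n=1$ in (A) and (B), and $\sigma_n=\int_0^{t_n}v_2$ in (C). In the last sum write $Z^{k-1}=Z^k-\tau_ke^iY^k$. By (\ref{forms}), (\ref{data}) and (\ref{cons}), the functions $E^n=Z^n-V_nW$ then satisfy the hypothesis of Lemma \ref{energy} with
\[
a_n=C(|V_n|+h|\partial V_n|+h),\qquad d_n=Ct_L|V_n|+C\sqrt{t_L}\,(\tn{Z}+\tau).
\]
Since $\tn{Z}\le\tn{E}+C\tn{V}$ and $t_L$ is small, we get
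\[
\tn{E}\le C\sqrt{t_L}\,\tn{V}+Ch^\theta .
\]
By (\ref{fe}) and (\ref{super}),
\[
|E^n(z)|=|(E^n)^*(z)|\le C\rho(h)\kappa\|E^n\|_{1,\omega}\le Ci^{17/4}\|E^n\|_{1,\omega}.
\]
The inequality $Z^n(z)\ge0$ means $-V_nW(z)\le E^n(z)$. By (\ref{signs}), the two values of $i$ thus bound the negative and the positive part of $V_n$. Hence
\[
\tn{V}\le Ci^{17/4}\big(i^{-5}\tn{V}+h^\theta\big),
\]
and so $\tn{V}\le Ch^{\theta/2}$ for large $j$. As $|V(t)-V_n|\le R\sqrt\tau$ on $(t_{n-1},t_n)$, it follows that
\[
M(t_L)^2\le2R\|V\|_{L^2(0,t_L)}\le Ch^{\theta/2}\le\eps^2 .
\]
\end{proof}

\section{Discretization error of the optimization problem}\label{s7}
We first show that nothing of (\ref{HKbound}) survives for general $y_0\ge0$.

\begin{theorem}\label{divergence}
Let $S$, the motion, $T$, $\alpha$ and a sequence of quasi-uniform discretizations with (\ref{coupling}) and (\ref{geom}) be given. There are $C^\infty$ data $y_0,f_k,y_g$
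\begin{itemize}
\item[\rm(i)] with $m=1$ and $y_0>0$ except at one point, if the motion is stationary or shearing,
\item[\rm(ii)] with $m=2$ and $y_0=0$, if the motion is shearing,
\end{itemize}
for which the following holds. The solution $u$ of (\ref{P}) is a polynomial, it minimizes $J$ on all of $U$, and its state is positive for $t>0$. Nevertheless there is $\delta>0$ such that, for all large $j$,
\[
\|u-v\|_U\ge\delta\quad\text{for every $v$ which is discretely admissible on level $j$.}
\]
In case {\rm(ii)}, and in case {\rm(i)} if the schemes preserve positivity, the discrete solutions exist, and no subsequence of the discrete optimal states converges to $G(Bu)$ in $L^2(S\times(0,T))$.
\end{theorem}
\begin{proof}
Take (A) or (B) in case (i) and (C) in case (ii). The properties of $u$ were shown in Sections \ref{s2} and \ref{s3}. Lemma \ref{start} and Proposition \ref{gap} with $R=\|u\|_U+1$ give the bound with $\delta=\min\{1,1/\|\psi\|_U\}$.

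In the situation of the last assertion the $u_{h_j}$ exist and are bounded. Applying the same two results with a larger $R$, we see that every weak accumulation point $u_\infty$ differs from $u$. Along the corresponding subsequence the discrete states, extended as piecewise constants in time, converge weakly to $G(Bu_\infty)$ by (\ref{unif}). This differs from $G(Bu)$, since the actuators are linearly independent.
\end{proof}

Case (ii) has no counterpart for positivity preserving schemes on a stationary surface, because there a control can be delayed without losing admissibility.

\begin{theorem}\label{upper}
Let the motion be stationary, $y_0=0$, $f_1,\dots,f_m\in H^1(S)\cap L^\infty(S)$ and $y_g\in H^1(0,T;L^2(S))$. Assume (\ref{coupling}) and that the scheme preserves positivity. Then for small $h$ the optimal pairs $(u,y)$ and $(u_h,Y)$ satisfy
\[
\|u-u_h\|_U^2+\sum_{n=1}^N\tau_n\|y(t_n)-Y^n\|_h^2\le\frac C{|\log h|}.
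\]
\end{theorem}
\begin{proof}
By (\ref{unif}) it suffices to estimate the controls. Let $\mathcal F$ be the span of the $f_k$.

Suppose first that $\mathcal F$ contains a function $F=\sum e_kf_k\ge0$, $F\ne0$. Extend controls by zero and put
\[
Dv=v(\cdot-\eta)+\eta\,e\,\mathbf 1_{(0,\eta/2)},\qquad e=(e_k),\qquad\eta=C_2/|\log h| .
\]
The state of the second summand is nonnegative. By (\ref{lower}) it is at least $c\eta^2\exp(-C/\eta)\ge\eps$ for $t\ge\eta$, if $C_2$ is large. Hence $Du$ is admissible, and so is $Du_h$, because $G(Bu_h)\ge-\eps$. Moreover $Du$ is discretely admissible: for $t_n\le\eta$ by preservation of positivity, and for $t_n>\eta$ by (\ref{unif}).

A delay does not increase $\|v\|_U$. It changes the state by $O(\eta)$ in $L^2$, since the state vanishes at $t=0$ and is bounded in $H^1(0,T;L^2)$. So on bounded sets $J(Dv)\le J(v)+C\eta$, and $|J_h-J|\le C\eps$ by (\ref{unif}). By strong convexity,
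\[
\begin{aligned}
\tfrac\alpha2\|Du-u\|_U^2&\le J(Du)-J(u)\le C\eta,\\
\tfrac\alpha2\|Du-u_h\|_U^2&\le J_h(Du)-J_h(u_h)\le J(u)-J(Du_h)+C\eta\le C\eta .
\end{aligned}
\]

If there is no such $F$, compactness gives
\begin{equation}\label{neg}
\|\min\{F,0\}\|_{L^2}\ge c\|F\|_{H^1}\qquad\forall F\in\mathcal F .
\end{equation}
We show that $u=u_h=0$. For $F=\mathcal L(Bu)(\lambda)\in\mathcal F$ we have $\lambda Q_\lambda F\ge0$ and $\|\lambda Q_\lambda F-F\|_{L^2}\le\lambda^{-1/2}\|F\|_{H^1}$. By (\ref{neg}), $F=0$ for all large $\lambda$. Thus $y=0$, and $u=0$ by optimality. Similarly, if $Y^{n-1}=0$, then $Y^n\ge0$ minimizes $\|\phi-F\|_h^2+\tau_n\ell^n(\phi,\phi)$ over $X_h$, where $F=\int_{t_{n-1}}^{t_n}Bu_h$. Comparison with $R_hF$ gives $\|Y^n-F\|_h\le C(h+\sqrt\tau)\|F\|_{H^1}$, so $F=0$ and $Y^n=0$. By induction $Y=0$, and $u_h=0$.
\end{proof}

The matching lower bound holds for a much larger class of methods. Its proof uses perturbations which the method cannot see, the standard device of information-based complexity \cite{TWW}.

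\begin{theorem}\label{lowerbound}
Let the motion be stationary, $m=2$, $y_0=0$ and $y_g=1$. Let $\mathcal N_\nu:C^\infty(S)\to\R^{n_\nu}$ be continuous linear maps with $n_\nu\to\infty$, let $\Phi_\nu:\R^{2n_\nu}\to U$ be arbitrary maps, and let $\delta_\nu\to0$. Then there are $f_1,f_2\in C^\infty(S)$ such that the solution $u$ of (\ref{P}) satisfies
\[
\|u-\Phi_\nu(\mathcal N_\nu f_1,\mathcal N_\nu f_2)\|_U^2\ge\frac{\delta_\nu}{\log n_\nu}\qquad\text{for infinitely many }\nu .
\]
\end{theorem}
\begin{proof}
\emph{The actuators.} Choose increasing indices $\nu(j)$, $j\ge i_0$, such that $N_j=n_{\nu(j)}$ and $\varrho_j=N_j^{-3}$ satisfy
\begin{equation}\label{sparse}
N_j/\log N_j\ge j^6\varrho_{j-1}^{-4},\qquad\delta_{\nu(j)}\le j^{-6}\varrho_{j-1}^8\qquad(j>i_0),
\end{equation}
with $N_{i_0}$ large. Place $2N_j+2$ translates of $\zeta(\cdot/\varrho_j)$ with disjoint supports in $D_j'$. Since $\sum_{l\le j}N_l\le2N_j$, they have a linear combination $\phi_j$ whose coefficients have sum zero and maximal modulus one, and for which
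\begin{equation}\label{blind}
\mathcal N_{\nu(l)}\Delta\phi_j=0\qquad(l\le j).
\end{equation}
There are thus points $\xi_j^\pm\in D_j'$ with $\pm\phi_j(\xi_j^\pm)\ge c/N_j$. Let $\psi_j$ be the copy of $\zeta$ rescaled to $D_j$, and put
\[
f_1=\sum_j\varrho_j^j(\varrho_j\psi_j+s_j\Delta\phi_j),\qquad f_2=-\sum_j\varrho_j^j\Delta\phi_j ,
\]
where $s_{i_0}=0$ and $s_j\in\{s_{j-1},\,s_{j-1}+\varrho_{j-1}^4\}$. Both series converge in $C^\infty$.

By (\ref{blind}), the output $\tilde u_j$ of method $\nu(j)$ does not depend on $s_l$ for $l\ge j$. Let $\eta_j=c_3j^{-5}/\log N_j$ with a small constant $c_3$, and $\tilde a=\int_0^{\eta_j}\tilde u_j\in\R^2$. We can therefore choose the $s_j$ successively so that
\begin{equation}\label{choice}
|\tilde a_2-s_j\tilde a_1|\ge\tfrac12\varrho_{j-1}^4|\tilde a_1| .
\end{equation}
We compare $\tilde a$ with $a=\int_0^{\eta_j}u$ for large $j$.

\emph{The optimal control acts at once.} Let $s=\lim s_j\le1$. Since $0\le s-s_j\le2\varrho_j^4$ and $|\Delta\phi_j|\le C\varrho_j^{-2}\psi_j$, the function $F=f_1+sf_2$ is nonnegative and nonzero. From $J(u)\le J(0)$ we get $\|u\|_U^2\le T|S|/\alpha$. For large $N_{i_0}$ the actuators are so small that $y\le\frac12$. Adding $\varphi(t)(1,s)$ with $\varphi\ge0$ to $u$ preserves admissibility. Hence, for almost all $t$,
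\[
\alpha(u_1+su_2)(t)\ge\int_t^T\!\!\int_S(1-y(t'))\,P(t'-t)F\,dt'\ge\frac{T-t}2\int_SF ,
\]
and so $a_1+sa_2\ge c\eta_j$.

\emph{Its direction is dictated by $s_j$.} On $D_j$ the source equals $\varrho_j^j(\varrho_ju_1\psi_j-(u_2-s_ju_1)\Delta\phi_j)$. By (\ref{loc}), the source outside $D_j$ contributes $O(e^{-cj^{-4}/\eta_j})=O(\varrho_j^{j+1})$ to $y$ on $D_j'\times(0,\eta_j)$, if $c_3$ is small. Therefore on $D_j'$
\[
0\le\varrho_j^{-j}\int_0^{\eta_j}y\,dt=(a_2-s_ja_1)\phi_j-\int_0^{\eta_j}(u_2-s_ju_1)(t)\,P(\eta_j-t)\phi_j\,dt+O(\varrho_j).
\]
As $|P(t)\phi_j|\le CN_j\varrho_j^2/(\varrho_j^2+t)$, the last integral is $O(N_j\varrho_j)$. Evaluation at $\xi_j^\pm$ gives
\[
|a_2-s_ja_1|\le CN_j^2\varrho_j=C/N_j .
\]
By (\ref{sparse}), $1/N_j=o(\varrho_{j-1}^4\eta_j)$. In particular $a_1\ge c\eta_j$.

\emph{Conclusion.} From (\ref{choice}) we obtain $\frac12\varrho_{j-1}^4a_1\le3|a-\tilde a|+C/N_j$, and hence $|a-\tilde a|\ge c\varrho_{j-1}^4\eta_j$. Consequently
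\[
\|u-\tilde u_j\|_U^2\ge\frac{|a-\tilde a|^2}{\eta_j}\ge\frac{c\varrho_{j-1}^8j^{-5}}{\log N_j}\ge\frac{\delta_{\nu(j)}}{\log N_j}
\]
for all large $j$.
\end{proof}

The discrete problem (\ref{Ph}) depends on the actuators only through their load vectors, whose length is comparable to $h^{-2}$. So the right-hand side in Theorem \ref{upper} cannot be replaced by $C\delta(h)/|\log h|$ for any function $\delta(h)\to0$, even if the data are smooth and $C$ depends on them.

\begin{remark}\rm
Convergence without a rate can be restored for all motions and all $y_0\ge0$ by imposing $Y^n\ge-\eps$ instead of $Y^n\ge0$. By (\ref{unif}), $u$ is then admissible for the discrete problem when $h$ is small, and weak accumulation points of $u_h$ are admissible for (\ref{P}). Lower semicontinuity and strong convexity give $u_h\to u$. Theorem \ref{lowerbound} applies to this modification as well, so it does not recover an algebraic rate.
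\end{remark}

\end{document}
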